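# Frequency domain analysis of coupled slow and fast linear systems: asymptotic growth bound and an exact stability criterion for transport PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feedback interconnection of a slow and a fast well-posed linear system, both possibly infinite-dimensional, whose time scales have ratio $\varepsilon$. The two systems exchange finitely many scalar signals, and the slow transfer function tends uniformly to zero as $\operatorname{Re}s\to+\infty$. When the boundary-layer system is exponentially stable, we determine the upper limit of the growth bound as $\varepsilon\to0^+$. It is the larger of the growth bound of the reduced order system and a high-frequency rate computed from the two transfer functions. Every larger rate holds with a constant independent of $\varepsilon$, in a weighted norm. For an ODE coupled through the boundary with slow and fast transport equations with constant positive velocities, we give a necessary and sufficient condition for exponential stability for all small $\varepsilon$, critical cases included. This extends a theorem of Arias, Marx, and Mazanti, which gives a sufficient condition when the slow system is an ODE.

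## I. INTRODUCTION

Models in which transport phenomena interact with actuators, controllers, or other transport phenomena often contain widely separated time scales [3], [5]. The singular perturbation method replaces such a model by a *reduced order system*, in which the fast part is at equilibrium, and a *boundary-layer system*, in which the slow part is frozen. For linear ODEs, exponential stability of these two systems gives that of the full system once the scales are sufficiently separated [2]. In infinite dimension this implication can fail, as the counterexamples in [4]–[6] show.

Arias, Marx, and Mazanti [1] proved that the implication holds for a slow ODE coupled with fast transport equations, removing a matrix inequality required in [5]. Marx [7] treated a slow ODE coupled with a fast regular system that has a coercive input-to-state Lyapunov functional, and proposed the case of an infinite-dimensional slow system as a further problem. Particular pairs of PDEs have been handled with Lyapunov functionals in [8], [9].

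In this paper we allow both subsystems to be infinite-dimensional, and we identify what has to be added to the two classical hypotheses. Our model case is

$$
\left\{
\begin{aligned}
&\dot z(t)=Az(t)+B_1p(1,t)+B_2y(1,t),\\
&p_t+\Lambda_1p_x=0,\qquad \varepsilon y_t+\Lambda_2y_x=0,\qquad x\in(0,1),\\
&p(0,t)=C_1z(t)+G_{11}p(1,t)+G_{12}y(1,t),\\
&y(0,t)=C_2z(t)+G_{21}p(1,t)+G_{22}y(1,t),
\end{aligned}\right.\tag{1}
$$

where $z$, $p$, $y$ have $n\ge0$, $m_1\ge0$, $m_2\ge1$ components. All matrices are real and constant, and $\Lambda_1,\Lambda_2$ are diagonal with positive diagonal entries. The system of [1] is the case $m_1=0$.

Theorem III.1 concerns well-posed systems that exchange finitely many scalar signals and satisfy condition (2) below. For an exponentially stable boundary layer, it gives the exact upper limit of the growth bound, together with estimates uniform in $\varepsilon$. Theorem III.2 characterizes the systems (1) that are exponentially stable for all small $\varepsilon$, with no prior assumption on the subsystems. Even for $m_1=0$ it is strictly stronger than the theorem of [1].

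Several ideas come from earlier work. The factorization of the characteristic function and the compactness argument for Lemma III.4 build on [1], and rational transfer functions with two frequency scales were studied in [12]. Logemann, Rebarber, and Weiss [10] showed that robustness to small delays is governed by the high-frequency behavior of the transfer function; see also [11]. Our high-frequency rate carries their idea over to general fast dynamics. Vertical translation of exponential polynomials is classical [13], and freezing a fast phase is used for large delays in [14]. The maximum principle in Lemma III.7 is used as in stability tests for multidimensional filters [15].

Section II sets up the problem, and Section III states and proves the two theorems. Section IV compares them with earlier results, Section V works out an example with a slow PDE, and Section VI lists what remains open.

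*Notation.* We write $\mathbb C_a=\{s:\operatorname{Re}s>a\}$, with $\mathbb C_{-\infty}=\mathbb C$, and $\mathcal Q=\{s:\operatorname{Re}s\ge0,\ \operatorname{Im}s\ge0\}$. The bounded holomorphic operator-valued functions on $\mathbb C_a$ form the space $H^\infty_a$. For a signal $f$, we set $\|f\|_a^2=\int_0^\infty e^{-2at}|f(t)|^2dt$ and denote its Laplace transform by $\hat f$. We use the convention $\sup\emptyset=-\infty$.

## II. PRELIMINARIES

### A. Singular perturbation method

Let $\Sigma_{\rm s}$ be a well-posed linear system with input $u\in\mathbb C^m$, state $z$ in a Hilbert space, output $v\in\mathbb C^q$, and transfer function $H$. Let $\Sigma_{\rm f}$ be a well-posed linear system with input $v$, state $y$ in a Hilbert space, output $u$, and transfer function $J$. We assume throughout that

$$H(s)\to0\quad\text{as }\operatorname{Re}s\to+\infty,\text{ uniformly in }\operatorname{Im}s.\tag{2}$$

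The *accelerated* version of $\Sigma_{\rm f}$ has trajectories $t\mapsto(v,y,u)(t/\varepsilon)$ and transfer function $J(\varepsilon s)$. Its feedback interconnection with $\Sigma_{\rm s}$ is the *full system*.

The *boundary-layer system* is $\Sigma_{\rm f}$ with $v=0$. Suppose that it is exponentially stable. The *reduced order system* is then $\Sigma_{\rm s}$ closed by $u=J(0)v+w$, with new input $w$ and output $v$. Let $\Sigma_K$ be the system $\Sigma_{\rm f}$ with output $w=u-J(0)v$. The transfer functions of these two systems are

$$H_{\rm ros}=H(I-J(0)H)^{-1},\qquad K(\sigma)=J(\sigma)-J(0).$$

The full system is also the interconnection of the reduced order system with the accelerated version of $\Sigma_K$.

System (1) has this form, with slow state $(z,p)$, with $p$ and $y$ in $L^2(0,1)$, and with $u=y(1,\cdot)$ and $v=C_2z+G_{21}p(1,\cdot)$. Put $E_j(s)=e^{-s\Lambda_j^{-1}}$. Then $J=E_2(I-G_{22}E_2)^{-1}$ and, uniformly on some right half-plane,

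$$H(s)=H^0(s)+O(1/|s|),\qquad H^0=G_{21}E_1(I-G_{11}E_1)^{-1}G_{12}.\tag{3}$$

In particular, (2) holds.

### B. Well-posedness

Well-posedness is understood in the $L^2$ sense: on bounded time intervals, the state and the $L^2$ output depend continuously on the initial state and the $L^2$ input. The subsystems of (1) are well-posed by the method of characteristics. The *growth bound* of a system is that of its semigroup. We use the following standard facts; see [16, Chapters 2, 4, 7] and [17] for the first two, and [18, Theorem V.1.11] for the third.

**(P1)** Consider a well-posed system with input $u$, state $x$, and output $v$, and let $a$ exceed its growth bound. There is $M$ such that, for all $a'\ge a$,

$$\sup_{t\ge0}e^{-a't}\|x(t)\|+\|v\|_{a'}\le M(\|x(0)\|+\|u\|_{a'}).$$

Moreover, $\hat x=Rx(0)+P\hat u$ and $\hat v=Qx(0)+H\hat u$, where $R,P,Q,H\in H_a^\infty$. Here $R$ is the resolvent of the generator and $H$ is the transfer function.

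**(P2)** Let two well-posed systems have transfer functions $H$ and $K$, with $(I-KH)^{-1}$ bounded on a right half-plane. Then their feedback interconnection, with additive external inputs, is well-posed on the product of the state spaces.

**(P3)** (Gearhart–Prüss theorem.) If the resolvent of a semigroup generator on a Hilbert space extends to an element of $H_a^\infty$, then the growth bound is at most $a$.

By (2) and (P2), the full and reduced order systems are well-posed.

### C. Exponential stability

Let $\omega(\varepsilon)$, $\omega_{\rm ros}$, $\omega_{\rm bls}\in[-\infty,\infty)$ be the growth bounds of the full, reduced order, and boundary-layer systems. A system is exponentially stable when its growth bound is negative.

Suppose that $\omega_{\rm bls}<0$ and fix $\alpha\in(0,-\omega_{\rm bls})$. By (P1) and Cauchy's estimates, $K$ is bounded and Lipschitz on $\operatorname{Re}\sigma\ge-\alpha$. Also $K(0)=0$.

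**Definition II.1.** Let $\mathcal K^\pm$ be the closure of $\{K(i\theta):\pm\theta>0\}$. Let $\mathcal H^\pm$ be the set of locally uniform limits on $\mathbb C_{\omega_{\rm ros}}$ of sequences $H_{\rm ros}(\cdot+i\xi_k)$ with $\xi_k\to\pm\infty$. The *high-frequency rate* $\omega_{\rm hf}$ is the supremum of $\operatorname{Re}s$ over all $s\in\mathbb C_{\omega_{\rm ros}}$ such that

$$\det(I-Lh(s))=0\quad\text{for some }(L,h)\in(\mathcal K^+\times\mathcal H^+)\cup(\mathcal K^-\times\mathcal H^-).$$

We set $\omega_*=\max\{\omega_{\rm ros},\omega_{\rm hf}\}$.

By Montel's theorem, every sequence $\xi_k\to\pm\infty$ has a subsequence that defines an element of $\mathcal H^\pm$. By (2), the determinants above tend uniformly to $1$ as $\operatorname{Re}s\to+\infty$. Hence $\omega_*<\infty$, and none of these determinants vanishes identically. We use the latter fact without comment when applying Hurwitz's theorem to them.

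We say that **(AP)** holds if there are $b\in\mathbb R$, numbers $\tau_j>0$, and matrices $N_j$, with $\sum_j|N_j|e^{-b\tau_j}<\infty$, such that

$$H(x+i\xi)-\sum_jN_je^{-(x+i\xi)\tau_j}\to0\quad\text{as }|\xi|\to\infty,\text{ for every }x\ge b.$$

Expanding $H^0$ in a Neumann series shows that (1) satisfies (AP).

For (1), put $B=[B_1\ B_2]$, $C=[C_1^T\ C_2^T]^T$, $G=(G_{ij})$, and $E(s,\sigma)=\operatorname{diag}(E_1(s),E_2(\sigma))$. Define

$$F(s,\sigma)=\det\begin{bmatrix}sI-A&-BE(s,\sigma)\\-C&I-GE(s,\sigma)\end{bmatrix},\qquad\Delta(s,\sigma)=\det(I-GE(s,\sigma)),$$

and $\Delta_{\rm bls}(\sigma)=\det(I-G_{22}E_2(\sigma))$. When $\operatorname{Re}s$ and $\operatorname{Re}\sigma$ are bounded from below, $\Delta$ is bounded and Lipschitz, and

$$F(s,\sigma)=s^n\Delta(s,\sigma)+O(|s|^{n-1})\quad\text{as }|s|\to\infty,\text{ uniformly}.\tag{4}$$

**Proposition II.2** ([3, Theorems 3.5 and 3.14]; see [1, Section II]). *For fixed $\varepsilon>0$, system (1) is exponentially stable if and only if $s\mapsto F(s,\varepsilon s)$ has no zero in $\mathbb C_{-\delta}$ for some $\delta>0$. The same holds for the boundary-layer system and $\Delta_{\rm bls}$.*

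As recalled in [1], these stability properties do not change if $L^2$ is replaced by another Lebesgue space or by $C^0$.

## III. MAIN RESULTS

**Theorem III.1.** *Let $\Sigma_{\rm s}$ and $\Sigma_{\rm f}$ be well-posed, with finite-dimensional inputs and outputs, and assume (2).*

*(a) If $\omega_{\rm bls}>0$, then $\liminf_{\varepsilon\to0^+}\varepsilon\,\omega(\varepsilon)\ge\omega_{\rm bls}$.*

*(b) If $\omega_{\rm bls}<0$, then*

$$\limsup_{\varepsilon\to0^+}\omega(\varepsilon)=\omega_*=\max\{\omega_{\rm ros},\omega_{\rm hf}\}.$$

*Under (AP), this upper limit is a limit.*

*(c) If $\omega_{\rm bls}<0$ and $a>\omega_*$, there are $M,\varepsilon_*>0$ such that, for all $\varepsilon\in(0,\varepsilon_*]$, all initial states $(z_0,y_0)$, and all $t\ge0$,*

$$\|z(t)\|+\sqrt\varepsilon\,\|y(t)\|\le Me^{at}\big(\|z_0\|+\sqrt\varepsilon\,\|y_0\|\big).\tag{5}$$

*If $v$ is a bounded linear function of $z$, then (5) also holds with both factors $\sqrt\varepsilon$ removed. For fixed $(z_0,y_0)$, we have $\sup_te^{-at}\|z(t)-\bar z(t)\|\to0$ as $\varepsilon\to0^+$, where $\bar z$ solves the reduced order system with $w=0$ and $\bar z(0)=z_0$.*

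For (1), the rate $\omega_*$ becomes explicit and the critical cases can be decided. Set

$$\beta=\sup\{\operatorname{Re}s:\Delta(s,i\theta)=0\text{ for some }\theta\in\mathbb R\}.$$

**Theorem III.2.** *(a) System (1) is exponentially stable for all sufficiently small $\varepsilon>0$ if and only if both of the following conditions hold:*

- **(C1)** $\inf\{|\Delta(s,\sigma)|:\operatorname{Re}s\ge0,\ \operatorname{Re}\sigma\ge0\}>0$.
- **(C2)** *$F(\cdot,0)$ has no zero in $[0,\infty)$, and $F(\cdot,i\theta)$ has no zero in $\mathcal Q$ for all sufficiently small $\theta>0$.*

*(b) If $\omega_{\rm bls}<0$, then $\lim_{\varepsilon\to0^+}\omega(\varepsilon)=\omega_*=\max\{\omega_{\rm ros},\beta\}$.*

*(c) Condition (C1) holds if and only if $\omega_{\rm bls}<0$ and $\beta<0$.*

The proof of Theorem III.1 rests on the function

$$f_\varepsilon(s)=\det\big(I-K(\varepsilon s)H_{\rm ros}(s)\big).$$

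On compact sets it tends to $1$, since $K(0)=0$. At frequencies of order $1/\varepsilon$, however, $K(\varepsilon s)$ is no longer small, and the slow system sees an almost constant gain $J(i\theta)$ different from $J(0)$. Definition II.1 lists the resulting limits.

A second difficulty is that growth bounds of semigroups are in general neither determined by poles nor lower semicontinuous. The first lemma provides the semicontinuity that we need.

**Lemma III.3.** *Let $\Sigma$ be a well-posed system with finite-dimensional input and output, transfer function $H$, and growth bound $\omega$. Let $\Sigma_k$, $k\ge1$, be well-posed systems whose transfer functions $K_k$ are bounded in $H_a^\infty$ and tend to $0$ pointwise on $\mathbb C_a$. Suppose that, for some $b>\max\{a,\omega\}$, we have $|K_kH|\le\frac12$ on $\mathbb C_b$ for all $k$. If the interconnection of $\Sigma$ with each $\Sigma_k$ has growth bound less than $a$, then $\omega\le a$.*

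*Proof.* Let $R,P,Q,H$ be associated with $\Sigma$ as in (P1), and let $m$ be the dimension of its input. Put $S_k=(I-K_kH)^{-1}$ on $\mathbb C_b$. In the $k$th interconnection, start $\Sigma$ at $x_0$ and $\Sigma_k$ at $0$, and add a signal $d$ to the input of $\Sigma$. Solving the loop equations gives $\hat x=R_kx_0+P_k\hat d$ and $\hat v=Q_kx_0+H_k\hat d$, with

$$R_k=R+PS_kK_kQ,\quad P_k=PS_k,\quad Q_k=Q+HS_kK_kQ,\quad H_k=HS_k.$$

By (P1) and (P2), these four functions extend to elements of $H_a^\infty$. So does $S_k=I+K_kH_k$.

The functions $D_k=S_1-K_kH_1$ are bounded in $H_a^\infty$ and converge pointwise to $S_1$. On $\mathbb C_b$ we have $D_k=(I-K_kH)S_1$. Hence, on $\mathbb C_b$,

$$|\det D_k|\ge3^{-m},\qquad D_k\,(S_k-K_1H_k)=I.$$

The last identity extends to $\mathbb C_a$, so $\det D_k$ has no zero there.

Choose $M>\sup_k\sup_{\mathbb C_a}|\det D_k|$. The functions $\log(M/|\det D_k|)$ are positive and harmonic on $\mathbb C_a$, and they are at most $\log(3^mM)$ on $\mathbb C_b$. Fix $a'\in(a,b)$. Harnack's inequality on the segments $[a',b+1]+i\xi$ has a constant independent of $\xi$. It therefore bounds these functions on $\mathbb C_{a'}$, uniformly in $k$.

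Letting $k\to\infty$, we obtain $\inf_{\mathbb C_{a'}}|\det S_1|>0$, so $S_1^{-1}\in H^\infty_{a'}$. Since $K_1Q_1=S_1K_1Q$ on $\mathbb C_b$, we have there

$$R=R_1-P_1S_1^{-1}K_1Q_1,$$

and the right-hand side belongs to $H^\infty_{a'}$. By (P3), $\omega\le a'$. Now let $a'\downarrow a$. ∎

In the next three lemmas we assume that $\omega_{\rm bls}<0$.

**Lemma III.4.** *If $a>\omega_*$, then $(I-K(\varepsilon\,\cdot)H_{\rm ros})^{-1}$ is bounded in $H_a^\infty$, uniformly for small $\varepsilon$.*

*Proof.* For $\varepsilon|a|\le\alpha$, the product $K(\varepsilon\,\cdot)H_{\rm ros}$ is uniformly bounded on $\mathbb C_a$. It thus suffices to bound $|f_\varepsilon|$ from below.

Suppose that $f_{\varepsilon_k}(x_k+i\xi_k)\to0$, with $\varepsilon_k\to0$ and $x_k>a$. By (2), the sequence $(x_k)$ is bounded, and we may assume that $x_k\to x\ge a$. No subsequence of $(\xi_k)$ is bounded, since $f_\varepsilon\to1$ uniformly on bounded subsets of $\mathbb C_a$. After extraction, we therefore have

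$$\xi_k\to\pm\infty,\qquad K(i\varepsilon_k\xi_k)\to L\in\mathcal K^\pm,\qquad H_{\rm ros}(\cdot+i\xi_k)\to h\in\mathcal H^\pm.$$

As $K$ is Lipschitz, $K(\varepsilon_k(x_k+i\xi_k))\to L$. Hence $\det(I-Lh(x))=0$, which contradicts $x>\omega_*$. ∎

**Lemma III.5.** *Let $a>\omega_{\rm ros}$, and let $\varepsilon_k\to0$ satisfy $\omega(\varepsilon_k)<a$. Suppose that $|\xi_k|\to\infty$, that $K(i\varepsilon_k\xi_k)\to L$, and that $H_{\rm ros}(\cdot+i\xi_k)\to h$ locally uniformly. Then $\det(I-Lh)$ has no zero in $\mathbb C_a$.*

*Proof.* Take $k$ large and write $K_k=K(\varepsilon_k\,\cdot)$. The closed-loop transfer function $T_k=H_{\rm ros}(I-K_kH_{\rm ros})^{-1}$ extends holomorphically to $\mathbb C_a$ by (P1). The identity

$$(I-K_kH_{\rm ros})(I+K_kT_k)=I$$

holds for large $\operatorname{Re}s$, hence on $\mathbb C_a$. Thus $f_{\varepsilon_k}$ has no zero there. Since $K$ is Lipschitz, $f_{\varepsilon_k}(\cdot+i\xi_k)\to\det(I-Lh)$ locally uniformly, and Hurwitz's theorem applies. ∎

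**Lemma III.6.** *Assume (AP), and let $a\ge\omega_{\rm ros}$ be real. The following are equivalent:*

1. *$\omega_*\le a$.*
2. *For every $\theta\in\mathbb R$, there is $h\in\mathcal H^+\cup\mathcal H^-$ such that $\det(I-K(i\theta)h)$ has no zero in $\mathbb C_a$.*
3. *The property in 2 holds for every $\theta\in\mathbb R$ and every $h\in\mathcal H^+\cup\mathcal H^-$.*

*Proof.* Assertion 1 implies 2 by definition. Assertion 3 implies 1 by Hurwitz's theorem, which handles the closure in the definition of $\mathcal K^\pm$.

To see that 2 implies 3, let $h,h'\in\mathcal H^+\cup\mathcal H^-$ be defined by sequences $(\xi_k)$ and $(\xi_k')$. By diagonal extraction, we may assume that $e^{-i\xi_k\tau_j}\to\chi_j$ and $e^{-i\xi_k'\tau_j}\to\chi_j'$ for every $j$. Put $\Phi(X)=X(I-J(0)X)^{-1}$. For large $\operatorname{Re}s$, (AP) gives

$$h(s)=\Phi\Big(\sum_j\chi_jN_je^{-s\tau_j}\Big),\qquad h'(s)=\Phi\Big(\sum_j\chi_j'N_je^{-s\tau_j}\Big).$$

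Consequently $h(s+i(\xi_k'-\xi_k))\to h'(s)$ for large $\operatorname{Re}s$. By Vitali's theorem, the convergence is locally uniform on $\mathbb C_{\omega_{\rm ros}}$. Hurwitz's theorem then transfers the absence of zeros from $h$ to $h'$. ∎

*Proof of Theorem III.1.* **Part (a).** Suppose that $\varepsilon_k\omega(\varepsilon_k)<a$ for some $a\in(0,\omega_{\rm bls})$ and some sequence $\varepsilon_k\to0$. In the time variable $t/\varepsilon_k$, the full system has growth bound $\varepsilon_k\omega(\varepsilon_k)$. It is the interconnection of $\Sigma_{\rm f}$ with a system whose transfer function is $H(\sigma/\varepsilon_k)$. By (2), these functions tend to zero uniformly on $\mathbb C_a$. After discarding finitely many $k$, Lemma III.3 gives $\omega_{\rm bls}\le a$, a contradiction.

**Part (c).** Take $\varepsilon\le1$ small, with $\varepsilon|a|\le\alpha/2$. The letter $M$ denotes constants independent of $\varepsilon$ and of the data. Apply (P1) to $\Sigma_K$ with the weight $\varepsilon a\ge-\alpha$, and rescale time. Every trajectory of the accelerated version of $\Sigma_K$ then satisfies

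$$\sqrt\varepsilon\,\sup_te^{-at}\|y(t)\|+\|w\|_a\le M\big(\sqrt\varepsilon\,\|y_0\|+\|v\|_a\big).\tag{6}$$

Let $\bar v$ be the output of the reduced order system corresponding to $\bar z$. Let $w_0$ be the output of the accelerated version of $\Sigma_K$ with initial state $y_0$ and input $\bar v$. Since $a>\omega_{\rm ros}$, (P1) and (6) give

$$\sup_te^{-at}\|\bar z(t)\|+\|\bar v\|_a\le M\|z_0\|,\qquad\|w_0\|_a\le M\big(\|z_0\|+\sqrt\varepsilon\,\|y_0\|\big).$$

In the full system, for large $\operatorname{Re}s$,

$$\hat w(s)=\hat w_0(s)+K(\varepsilon s)H_{\rm ros}(s)\hat w(s).$$

Lemma III.4 and the Paley–Wiener theorem yield $\|w\|_a\le M\|w_0\|_a$. Applying (P1) to the reduced order system with zero initial state and input $w$, we obtain

$$\sup_te^{-at}\|z(t)-\bar z(t)\|+\|v-\bar v\|_a\le M\|w_0\|_a.\tag{7}$$

These estimates and (6) prove (5).

For fixed data, the part of $w_0$ due to $y_0$ has norm $O(\sqrt\varepsilon)$. The other part has Laplace transform $K(\varepsilon s)\hat{\bar v}(s)$, so its norm tends to zero by Plancherel's theorem and dominated convergence. Thus (7) gives the convergence to $\bar z$.

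If $v$ is a bounded function of $z$, then (5) gives $|v(t)|\le Me^{at}\rho$, where $\rho=\|z_0\|+\|y_0\|$. By causality and (P1) with the weight $-\alpha$,

$$\|y(t)\|\le Me^{-\alpha t/\varepsilon}\Big(\|y_0\|+\rho\Big(\int_0^{t/\varepsilon}e^{2(\alpha+\varepsilon a)\tau}d\tau\Big)^{1/2}\Big)\le M\rho\,e^{at},$$

because $\alpha+\varepsilon a\ge\alpha/2$. This is the unweighted estimate.

**Part (b).** Part (c) gives $\limsup\omega(\varepsilon)\le\omega_*$. Next, suppose that $\omega(\varepsilon_k)<a$ along a sequence $\varepsilon_k\to0$. Lemma III.3, applied to the reduced order system and to $K_k=K(\varepsilon_k\,\cdot)$ for large $k$, gives $\omega_{\rm ros}\le a$. Hence

$$\liminf_{\varepsilon\to0^+}\omega(\varepsilon)\ge\omega_{\rm ros}.\tag{8}$$

Let $a>\limsup\omega(\varepsilon)$, so that $a>\omega_{\rm ros}$, and let $(L,h)\in\mathcal K^\pm\times\mathcal H^\pm$. Choose $\theta_k$ and $\xi_k$, both of sign $\pm$, such that $K(i\theta_k)\to L$, $|\xi_k|\to\infty$, and $H_{\rm ros}(\cdot+i\xi_k)\to h$. Replacing only $(\xi_k)$ by a subsequence, we can arrange that $\varepsilon_k:=\theta_k/\xi_k\to0^+$. By Lemma III.5, $\det(I-Lh)$ has no zero in $\mathbb C_a$. Thus $\omega_*\le a$, which proves the formula for the upper limit.

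Finally, assume (AP) and let $a>\liminf\omega(\varepsilon)$. By (8), $a>\omega_{\rm ros}$. Choose $\varepsilon_k\to0$ with $\omega(\varepsilon_k)<a$. Given $\theta\ne0$, put $\xi_k=\theta/\varepsilon_k$ and extract a limit $h$ of $H_{\rm ros}(\cdot+i\xi_k)$. Lemma III.5 gives assertion 2 of Lemma III.6 for this $\theta$, and that assertion is trivial for $\theta=0$. Therefore $\omega_*\le a$, and the limit exists. ∎

We now turn to (1). If $\varepsilon\ge0$, $\xi_k\to+\infty$, and $E(i\xi_k,i\varepsilon\xi_k)\to\Theta$, then (4) gives, locally uniformly in $s$,

$$(i\xi_k)^{-n}F\big(s+i\xi_k,\varepsilon(s+i\xi_k)\big)\to\det\big(I-G\Theta E(s,\varepsilon s)\big).\tag{9}$$

**Lemma III.7.** *There is a countable set $\mathcal E\subset(0,\infty)$ such that exponential stability of (1) for a single $\varepsilon\notin\mathcal E$ implies (C1).*

*Proof.* Let $V_j$ be the $\mathbb Q$-span of the diagonal entries of $\Lambda_j^{-1}$. The set $\mathcal E=\{\varepsilon>0:V_1\cap\varepsilon V_2\ne\{0\}\}$ is countable. Let $\mathbb T$ be the closure of $\{E(i\xi,i\theta):\xi,\theta\in\mathbb R\}$.

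Fix $\varepsilon\notin\mathcal E$. Every integer relation among the diagonal entries of $\Lambda_1^{-1}$ and $\varepsilon\Lambda_2^{-1}$ splits into one relation for each matrix. By Kronecker's theorem, every $\Theta\in\mathbb T$ is therefore a limit of $E(i\xi_k,i\varepsilon\xi_k)$ with $\xi_k\to+\infty$.

If (1) is exponentially stable, then $F(s,\varepsilon s)\ne0$ on $\mathbb C_{-2\delta}$ for some $\delta>0$. The right-hand side of (9) tends to $1$ as $\operatorname{Re}s\to+\infty$, uniformly in $\Theta$. By Hurwitz's theorem, it has no zero in $\mathbb C_{-2\delta}$. Compactness of $\mathbb T$ then gives $c>0$ such that

$$|\Delta(s,\sigma)|\ge c\quad\text{whenever }\operatorname{Re}s\ge-\delta\text{ and }\operatorname{Re}\sigma=\varepsilon\operatorname{Re}s.\tag{10}$$

For $r\ge-\delta$, let $\mu(r)$ be the infimum of $|\Delta|$ on $\Omega_r=\{\operatorname{Re}s\ge r,\ \operatorname{Re}\sigma\ge\varepsilon r\}$. Since $\Delta$ is Lipschitz on $\Omega_{-\delta}$, the function $\mu$ is continuous. It tends to $1$ as $r\to\infty$.

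If $\mu(r)>0$, then $1/\Delta$ is bounded and holomorphic on $\Omega_r$. Apply the maximum principle for bounded holomorphic functions on a half-plane, in each variable in turn. Together with (10), it gives $\mu(r)\ge c$. So $\mu$ takes no value in $(0,c)$, and continuity forces $\mu\ge c$ on $[-\delta,\infty)$. Taking $r=0$ proves (C1). ∎

*Proof of Theorem III.2.* **Part (a).** By Lemma III.7, (C1) is necessary, so we assume it. As $\Delta$ is Lipschitz, $|\Delta|$ has a positive lower bound on $\{\operatorname{Re}s\ge-\delta,\ \operatorname{Re}\sigma\ge-\delta\}$ for some $\delta>0$. By (4), there is $R>0$ such that

$$F(s,\sigma)\ne0\quad\text{if }|s|\ge R,\ \operatorname{Re}s\ge-\delta,\ \operatorname{Re}\sigma\ge-\delta.\tag{11}$$

For $\varepsilon\le1$, the function $F(s,\varepsilon s)$ thus has finitely many zeros in $\mathbb C_{-\delta}$, and they are symmetric about the real axis. By Proposition II.2, stability for all small $\varepsilon$ is equivalent to:

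**(S)** For all small $\varepsilon>0$, the function $s\mapsto F(s,\varepsilon s)$ has no zero in $\mathcal Q$.

Assume either (S) or (C2). We will show that the other one follows.

First, $F(\cdot,0)$ has no zero in $\mathbb C_0\cup\{0\}$. Under (S), this follows from Hurwitz's theorem in $\mathbb C_0$ and from $F(0,0)=F(0,\varepsilon\cdot0)\ne0$. Under (C2), we apply Hurwitz's theorem in the interior of $\mathcal Q$, and then use the condition on $[0,\infty)$ and the symmetry. In both cases $F(\cdot,0)\not\equiv0$ by (11).

Hence there is $r\in(0,R)$ such that all zeros of $F(\cdot,0)$ in $\mathcal Q$ lie on the segment $i(r,R)$. Moreover,

$$F(i\xi,i\theta)\ne0\quad\text{for all }\xi\in[r,R]\text{ and all small }\theta>0.\tag{12}$$

Under (C2) this is immediate. Under (S), take $\varepsilon=\theta/\xi\le\theta/r$.

Consider the homotopy

$$g_\lambda(s)=F\big(s,\ \varepsilon(\lambda s+(1-\lambda)i)\big),\qquad\lambda\in[0,1],$$

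and the rectangle $\Pi=[0,R)+i(r,R)$. For small $\varepsilon$, no $g_\lambda$ vanishes on $\mathcal Q\setminus\Pi$. For $|s|\ge R$ this follows from (11). The remaining part of $\mathcal Q\setminus\Pi$ lies in the compact set $(\mathcal Q\setminus\Pi)\cap\{|s|\le R\}$, where $F(\cdot,0)\ne0$ and $g_\lambda\to F(\cdot,0)$ uniformly.

On the left side of $\Pi$, the second argument of $F$ is $i\theta$ with $0<\theta\le\varepsilon(R+1)$. By (12), $g_\lambda$ does not vanish there either. The argument principle now shows that $g_1(s)=F(s,\varepsilon s)$ and $g_0(s)=F(s,i\varepsilon)$ have the same number of zeros in $\mathcal Q$, for all small $\varepsilon$. Thus (S) and (C2) both hold.

**Part (b).** By Theorem III.1(b), it remains to compute $\omega_*$. By Dirichlet's approximation theorem, there are $\xi_k\to+\infty$ with $E_1(i\xi_k)\to I$. In view of (3), a subsequence defines $h\in\mathcal H^+$ such that $h=H^0(I-J(0)H^0)^{-1}$ for large $\operatorname{Re}s$. Taking a Schur complement gives

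$$\Delta(s,\sigma)=\det(I-G_{11}E_1(s))\,\Delta_{\rm bls}(\sigma)\,\det\big(I-J(\sigma)H^0(s)\big).$$

We also have $I-K(\sigma)h=(I-J(\sigma)H^0)(I-J(0)H^0)^{-1}$. Therefore

$$\Delta(s,0)\,\Delta_{\rm bls}(i\theta)\,\det\big(I-K(i\theta)h(s)\big)=\Delta(s,i\theta)\,\Delta_{\rm bls}(0),\tag{13}$$

first for large $\operatorname{Re}s$, and then on $\mathbb C_{\omega_{\rm ros}}$. The function $\Delta_{\rm bls}$ has no zero on the imaginary axis.

Suppose that $F(s,0)=0$, and let $(\zeta,\eta_1,\eta_2)\ne0$ be in the kernel of the matrix defining $F$. Since $I-G_{22}$ is invertible, $(\zeta,\eta_1)\neq0$. Then $e^{st}(\zeta,e^{-sx\Lambda_1^{-1}}\eta_1)$ is a nonzero solution of the reduced order system, so $\operatorname{Re}s\le\omega_{\rm ros}$.

Now use (9) with $\varepsilon=0$ and $\Theta=I$. Its limit $\Delta(\cdot,0)$ tends to $\Delta_{\rm bls}(0)\ne0$ as $\operatorname{Re}s\to+\infty$. By Hurwitz's theorem, it has no zero in $\mathbb C_{\omega_{\rm ros}}$. By (13) and Lemma III.6, for every real $a\ge\omega_{\rm ros}$, we have $\omega_*\le a$ if and only if $\beta\le a$. This proves (b).

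**Part (c).** Under (C1), $|\Delta|$ has a positive lower bound on $\{\operatorname{Re}s\ge-\delta,\ \operatorname{Re}\sigma\ge-\delta\}$, so $\beta<0$. Letting $\operatorname{Re}s\to+\infty$ gives the same lower bound for $|\Delta_{\rm bls}|$, so $\omega_{\rm bls}<0$.

Conversely, suppose that $\omega_{\rm bls}<0$ and $\beta<0$. Remove the ODE from (1), which does not change $\Delta$. The new reduced order system is a transport system with characteristic function $\Delta(\cdot,0)/\Delta_{\rm bls}(0)$. Its zeros have real part at most $\beta$, so it is exponentially stable. By (b), the new full system is exponentially stable for all small $\varepsilon$, and Lemma III.7 gives (C1). ∎

**Remark III.8.** If $u$ and $v$ take values in arbitrary Hilbert spaces, a sufficient condition remains. Under (2) and $\omega_{\rm bls}<0$, the conclusions of Theorem III.1(c) hold for every $a>\omega_{\rm ros}$ such that

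$$\sup_{\theta\in\mathbb R}\|K(i\theta)\|\cdot\limsup_{|\operatorname{Im}s|\to\infty,\ \operatorname{Re}s\ge a}\|H_{\rm ros}(s)\|<1.$$

Indeed, for small $\varepsilon$, the norm of $K(\varepsilon s)H_{\rm ros}(s)$ stays below a constant less than $1$ on $\mathbb C_a$. For large $\operatorname{Re}s$ this follows from (2). For bounded $s$ it follows from $K(\varepsilon s)=O(\varepsilon)$, and elsewhere from the hypothesis and the Lipschitz property of $K$. A Neumann series then replaces Lemma III.4, which is the only step in the proof of (c) that uses finite dimension.

## IV. COMPARISON WITH EARLIER RESULTS

In our notation, the main theorem of [1] reads as follows.

**Theorem IV.1** ([1, Theorem III.1]). *Let $m_1=0$. If the reduced order and boundary-layer systems of (1) are exponentially stable, then so is (1) for all small $\varepsilon$.*

For the same system we obtain an equivalence. Put $A_\theta=A+B_2J(i\theta)C_2$, so that $A_0$ is the matrix of the reduced order system.

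**Corollary IV.2.** *Let $m_1=0$. System (1) is exponentially stable for all small $\varepsilon$ if and only if the following three conditions hold:*

- *The boundary-layer system is exponentially stable.*
- *$A_0$ has no eigenvalue in $[0,\infty)$.*
- *$A_\theta$ has no eigenvalue in $\mathcal Q$ for all small $\theta>0$.*

*Whenever the first condition holds, $\omega(\varepsilon)\to\omega_{\rm ros}$. In that case, for every $a>\omega_{\rm ros}$, there is $M$ independent of small $\varepsilon$ such that*

$$|z(t)|+\|y(\cdot,t)\|_{L^2}\le Me^{at}\big(|z_0|+\|y_0\|_{L^2}\big),\qquad t\ge0.$$

*Proof.* Here $\Delta=\Delta_{\rm bls}$. If $\omega_{\rm bls}<0$, then $\beta=-\infty$ and $F(s,i\theta)=\Delta_{\rm bls}(i\theta)\det(sI-A_\theta)$. Apply Theorem III.2, and Theorem III.1(c) with $v=C_2z$. ∎

If $A_0$ is Hurwitz, then so is $A_\theta$ for small $\theta$, and Theorem IV.1 follows. The argument of [1] bounds the poles from above, but it gives no control of the constant $M$. The next example shows that the hypotheses of Theorem IV.1 are also not necessary.

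**Example IV.3.** Consider

$$\dot z_1=z_2,\qquad\dot z_2=-2z_1+y(1,t),\qquad\varepsilon y_t+y_x=0,\qquad y(0,t)=z_1(t).$$

The reduced order system is an undamped oscillator, so Theorem IV.1 does not apply. Here $\Delta=1$ and $F(s,\sigma)=s^2+2-e^{-\sigma}$, so $F(s,0)=s^2+1$ has no real zero. For $0<\theta<\pi$, a zero of $F(\cdot,i\theta)$ satisfies $\operatorname{Im}(s^2)=-\sin\theta<0$, and hence lies outside $\mathcal Q$. The full system is therefore exponentially stable for all small $\varepsilon$. This recovers the known stabilizing effect of a delayed positive feedback [19].

We can also say exactly which slow systems satisfy the classical implication for every fast system.

**Corollary IV.4.** *Let $\Sigma_{\rm s}$ be as in Theorem III.1, and let $x$ exceed its growth bound. Suppose that the feedback $u=J_0v$ makes it exponentially stable.*

1. *If $H(x+i\xi)\to0$ as $|\xi|\to\infty$, then $\omega(\varepsilon)\to\omega_{\rm ros}<0$ for every exponentially stable $\Sigma_{\rm f}$ with $J(0)=J_0$.*
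2. *Otherwise, for every $\rho>0$, there is an exponentially stable finite-dimensional $\Sigma_{\rm f}$ with $J(0)=J_0$ such that $\limsup_{\varepsilon\to0^+}\omega(\varepsilon)>\rho$.*

*The first case occurs whenever the slow state space is finite-dimensional or the slow semigroup is analytic.*

*Proof.* By Montel's theorem and the identity theorem, $H(x+i\xi)\to0$ if and only if every limit of translates $H(\cdot+i\xi_k)$, $|\xi_k|\to\infty$, vanishes identically. For large $\operatorname{Re}s$,

$$H_{\rm ros}=H(I-J_0H)^{-1},\qquad H=H_{\rm ros}(I+J_0H_{\rm ros})^{-1}.$$

The condition is thus equivalent to $\mathcal H^+\cup\mathcal H^-=\{0\}$. In that case (AP) holds with $N_j=0$, and $\omega_{\rm hf}=-\infty$. Assertion 1 follows from Theorem III.1(b).

Otherwise, take a nonzero $h\in\mathcal H^\pm$ and $s_0\in\mathbb C_\rho$ with $h(s_0)\ne0$. Choose a matrix $L$ such that $Lh(s_0)$ has the eigenvalue $1$. Choose $M_1,M_2$ so that

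$$J(\sigma)=(1+\sigma)^{-3}(J_0+\sigma M_1+\sigma^2M_2)$$

satisfies $J(\pm i)=J_0+L$, with the sign corresponding to $h$. These matrices can be taken real if $J_0$ is real. The function $J$ has an exponentially stable finite-dimensional realization, and $L\in\mathcal K^\pm$. Hence $\omega_{\rm hf}\ge\operatorname{Re}s_0>\rho$, and Theorem III.1(b) gives assertion 2.

For the last statement, the resolvent identity gives $H''=2QRP$ in the notation of (P1). In both situations $\|R(x+i\xi)\|\to0$, while $P$ and $Q$ stay bounded. Every limit of translates of $H$ is therefore affine, and it is zero by (2). ∎

For $L^2$ well-posed fast systems, Corollary IV.4 removes the Lyapunov functional assumed in [7, Theorem 1]. Together with Theorem III.1 and Remark III.8, it also provides conditions of the kind requested there for infinite-dimensional slow systems.

The choice $J(\sigma)=e^{-\sigma}I$ gives the small-delay problem of [10], [11]. Those works also cover transfer functions that do not satisfy (2), but they concern delays and not general fast dynamics.

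## V. ILLUSTRATION

We couple the boundary layer of [1, Example IV.4] with a slow transport equation. In (1), take $n=0$, $m_1=1$, $m_2=2$, and

$$\Lambda_1=1,\qquad\Lambda_2=\begin{bmatrix}1&0\\0&\frac12\end{bmatrix},\qquad G=\left[\begin{array}{c|cc}0&0&k\\\hline1&1&-2\\0&\frac14&-\frac12\end{array}\right],\qquad k\ne0.$$

A direct computation gives

$$\Delta_{\rm bls}(\sigma)=1-e^{-\sigma}+\tfrac12e^{-2\sigma},\qquad\Delta(s,\sigma)=\Delta_{\rm bls}(\sigma)-\tfrac k4e^{-s-3\sigma}.$$

The zeros of $\Delta_{\rm bls}$ have real part $-\frac12\ln2$, so the boundary-layer system is exponentially stable. The zeros of $\Delta(\cdot,i\theta)$ satisfy $e^{\operatorname{Re}s}=|k|/(4|\Delta_{\rm bls}(i\theta)|)$, and

$$|\Delta_{\rm bls}(i\theta)|^2=2\cos^2\theta-3\cos\theta+\tfrac54.$$

This expression equals $\frac14$ at $\theta=0$, and it attains its minimum $\frac18$ at $\cos\theta=\frac34$. Hence

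$$\omega_{\rm ros}=\ln\frac{|k|}2,\qquad\lim_{\varepsilon\to0^+}\omega(\varepsilon)=\beta=\ln\frac{|k|}{\sqrt2}.$$

Since $n=0$, we have $F=\Delta$, and (C1) implies (C2). By Theorem III.2, the system is exponentially stable for all small $\varepsilon$ if and only if $|k|<\sqrt2$. For $\sqrt2<|k|<2$, both subsystems are exponentially stable, yet the full system is unstable for every small $\varepsilon$.

The usual Lyapunov condition, $\|DGD^{-1}\|_2<1$ for some positive diagonal $D$, detects no part of the stable range. It already fails for the principal submatrix $G_{22}$, as shown in [1].

## VI. CONCLUSION

For well-posed systems with finitely many coupling signals, satisfying (2) and having an exponentially stable boundary layer, the upper limit of the growth bound is $\max\{\omega_{\rm ros},\omega_{\rm hf}\}$. The second term disappears when the slow system is an ODE, which accounts for the theorem of [1]. For system (1), conditions (C1) and (C2) decide exponential stability for all small $\varepsilon$ in every case.

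Two questions remain open here. For general well-posed systems, we do not decide stability in the borderline cases $\omega_{\rm bls}=0$ and $\omega_*=0$. For infinite-dimensional coupling signals, we obtain only the sufficient condition of Remark III.8.
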